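# A Short Proof of Corrected Facet Conditions for the Transportation Problem with Market Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damcı-Kurt, Dey and Küçükyavuz gave eight necessary conditions for a flow cover inequality to define a nontrivial facet for the transportation problem with market choice, and three further conditions for sufficiency. We give a short proof in the setting that their argument uses: a complete bipartite graph, positive data, and no demand larger than the total supply. The necessary conditions are proved in full. The sufficiency statement is false as written, as an instance with two suppliers shows. We prove it after adding one capacity requirement that the original proof uses without stating it. The same argument determines exactly which inequalities satisfying the original conditions define facets.

## 1 Introduction

In the transportation problem with market choice (TPMC), each market is either served in full or rejected at a penalty. Let $V_1$ be the set of suppliers, with capacities $s_i>0$, and let $V_2$ be the set of markets, with demands $d_j>0$. The variable $x_{ij}$ is the shipment from $i$ to $j$, and $z_j=1$ means that $j$ is rejected. We abbreviate sums by $d(A)=\sum_{j\in A}d_j$, $x(B,A)=\sum_{i\in B,\,j\in A}x_{ij}$, and so on. The feasible set $X$ is given by

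$$
x(V_1,j)=d_j(1-z_j)\ \ (j\in V_2),\qquad x(i,V_2)\le s_i\ \ (i\in V_1),\qquad x\ge 0,\qquad 0\le z\le 1,\ \ z\text{ integer}. \tag{1}
$$

Throughout, every supplier can ship to every market, and $S:=s(V_1)\ge\max_j d_j$. A facet of $\operatorname{conv}(X)$ is *trivial* if one of the inequalities in (1) defines it.

TPMC was introduced by Damcı-Kurt, Dey and Küçükyavuz [3]. Later papers treat approximation algorithms [1] and a cardinality-constrained version [4]. Our subject is Theorem 1 of [3], which gives facet conditions for a family of valid inequalities. Modulo the demand equations, these are flow cover inequalities in the sense of Padberg, Van Roy and Wolsey [6]. Aardal, Pochet and Wolsey [2] give facet conditions for related inequalities in capacitated facility location.

The only earlier argument for this theorem that we know is the one in [3], which takes about eight pages. For necessity, it constructs other valid inequalities, several of them by a coefficient update scheme, and combines them. For sufficiency, it determines six families of coefficients, with subcases. We retain from [3] its three kinds of tight points, its small exchanges of flow, and the standard indirect method [5, §I.4.3]. The simplification comes from first describing *all* tight points by one identity. The necessary conditions can then be read off without any coefficient update. For sufficiency, a normalization lets us show that all coefficients are zero, and the coefficients of $z$ are settled by a rank property of a family of sets.

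Section 2 describes the tight points. Section 3 contains the counterexample, the corrected theorem and its proof. It closes with an exact facet criterion, whose remaining parts are proved in the Appendix. The theorem does not depend on the Appendix.

## 2 Valid Inequalities

Fix $I\subseteq V_1$ and $J\subseteq V_2$. Put $K=V_1\setminus I$, and assume that $\lambda:=d(J)-s(K)\ge0$. Inequality (5) of [3] is

$$
x(I,J)+\sum_{j\in J}\min\{\lambda,d_j\}\,z_j\ \ge\ \lambda. \tag{2}
$$

Let $F$ be the set of points of $X$ at which (2) is tight, and define

$$
H=\{j\in J:d_j>\lambda\},\qquad L=\{j\in J:d_j<\lambda\}.
$$

For $R\subseteq J$ put $t(R)=\lambda-d(R)=d(J\setminus R)-s(K)$. Call $R$ *admissible* if $0\le t(R)\le s(I)$. An admissible set is disjoint from $H$.

Given a point of $X$, let $R$ be the set of markets of $J$ that it rejects. Summing the demand equations over $J$ gives

$$
x(I,J)+d(R)-\lambda=s(K)-x(K,J)\ \ge\ 0. \tag{3}
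$$

**Proposition 1.** *Let $\lambda>0$. Inequality (2) is valid for $X$, and a point of $X$ is tight if and only if one of the following holds:*

- **(T1)** *$R$ consists of a single market of $H$, and $x(I,J)=0$.*
- **(T2)** *$x(K,J)=s(K)$.*

*In case (T2), $x(I,J)=t(R)$, so $R$ is admissible.*

*Proof.* The last assertion follows from (3). If $R\cap H=\emptyset$, the slack of (2) is the left side of (3), which is nonnegative and vanishes exactly under (T2). If $R$ meets $H$, then (T2) is impossible and one term of (2) already equals $\lambda$. All the other terms vanish exactly under (T1). ∎

## 3 Strength of the Inequalities

Let $h$ be a market of largest demand in $J$. In our notation, the conditions of [3, Theorem 1] are:

1. $\lambda>0$.
2. $H\ne\emptyset$.
3. $d(J\setminus\{h\})+d_r\le S$ for all $r\in V_2\setminus J$.
4. If $S<d(J)$ and $I\neq\emptyset$, then $L$ contains two markets with total demand at most $\lambda$.
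5. $K\ne\emptyset$.
6. If $|J|=1$, then $|K|=1$.
7. $d(J\setminus L)+d_m\le S$ for all $m\in L$.
8. If $S=d(J)$ and $L=\emptyset$, then $|I|\le1$.
9. $d(J\setminus\{h\})+d_r<S$ for all $r\in V_2\setminus J$.
10. Some $Q\subsetneq L$ satisfies $d(Q)+d_l<\lambda$ for all $l\in L\setminus Q$.
11. $d_j<S$ for all $j\in V_2$.

That theorem asserts that conditions 1–8 are necessary for a nontrivial facet and that conditions 1–11 are sufficient for a facet. The second assertion is false.

**Example 1.** Let $s=(13,1)$, $d=(9,3,3,3,3)$, $I=\{2\}$ and $J=V_2$. Then $\lambda=8$, and conditions 1–11 hold with $Q=\emptyset$. Inequality (2) reads

$$
x(2,V_2)+8z_1+3(z_2+z_3+z_4+z_5)\ge8.
$$

No set of markets has total demand 7 or 8, so no set is admissible. By Proposition 1, $F$ is a single point, in which supplier 1 serves markets 2–5. This is not a facet.

The proof in [3] uses, in its System 3, a feasible point that serves all of $J\setminus Q$. Conditions 1–11 do not guarantee that such a point exists. We therefore state the missing requirement:

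**10′.** Condition 10 holds for a set $Q$ with $d(J\setminus Q)\le S$.

When $d(J)\le S$, conditions 10 and 10′ coincide.

**Theorem 1.** *Under the assumptions of Section 1, if (2) defines a nontrivial facet of $\operatorname{conv}(X)$, then conditions 1–8 hold. If conditions 1, 2, 7, 9 and 10′ hold, then (2) defines a facet of $\operatorname{conv}(X)$.*

*Proof.* **Necessity.** For $A\subseteq V_2$ with $d(A)\le S$, let $p(A)\in X$ serve exactly the markets of $A$, with $x_{ij}=s_id_j/S$ for $j\in A$. Each inequality in (1) is strict at $p(\emptyset)$ or at some $p(\{j\})$. A nontrivial facet therefore has the first property below. Every facet has the second, because it has codimension one.

- **(N1)** No inequality in (1) is tight on all of $F$.
- **(N2)** An affine function that vanishes on $F$ and at a point of $X\setminus F$ vanishes on $X$.

*Conditions 1, 2 and 5.* If $\lambda=0$, then (2) reads $x(I,J)\ge0$. If $H=\emptyset$, then by (3) it is equivalent to $x(K,J)\le s(K)$. Each of these is a possibly empty sum of inequalities in (1), so either $F=X$ or (N1) fails. Hence $d_h>\lambda>0$, and $s(K)>d(J\setminus\{h\})\ge0$. In particular, $p(A)$ exists for every $A\subseteq J\setminus\{h\}$.

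*Condition 3.* By (N1), some tight point serves $r$. By Proposition 1 it has $d(R)\le d_h$, so it ships at least $d(J)-d_h+d_r$ in total.

*Condition 4.* Suppose that it fails. Since $S<d(J)$, we have $|J|\ge2$, and every feasible point rejects a market of $J$. By Proposition 1, no tight point rejects two. Thus $z(J)-1$ vanishes on $F$. It also vanishes at $p(J\setminus\{h\})$, which is not tight because $I\neq\emptyset$. It does not vanish at $p(\emptyset)$, contradicting (N2).

*Condition 7.* Suppose that $C=(J\setminus L)\cup\{m\}$ has $d(C)>S$. Any two markets of $C$ have total demand above $\lambda$, so every tight point rejects exactly one market of $C$. Thus $z(C)-1$ vanishes on $F$ and at $p(C\setminus\{h\})$, but not at $p(\emptyset)$. By (N2), $p(C\setminus\{h\})$ is tight, and (T1) forces $C=J$ and $I=\emptyset$. A tight point rejecting $m$ would now have $R=\{m\}$ and $0=x(I,J)=\lambda-d_m>0$. So $z_m=0$ on $F$, contradicting (N1).

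*Conditions 6 and 8.* If condition 6 fails, Proposition 1 gives $x(K,J)\in\{0,s(K)\}$ on $F$, and we choose distinct $i,i'\in K$. If condition 8 fails, then $\lambda=s(I)$ and $L=\emptyset$ give $x(I,J)\in\{0,s(I)\}$ on $F$, and we choose distinct $i,i'\in I$. In both cases

$$
g=x(i,J)/s_i-x(i',J)/s_{i'} \tag{4}
$$

vanishes on $F$ and at every $p(A)$. Also $d_h<S$, since otherwise $J=\{h\}$, $d_h=S$ and $F=X$. So one of the points $p(A)$ is not tight: $p(\{h\})$ if $|J|=1$, and $p(\emptyset)$ otherwise. By (N2), $g$ vanishes on $X$. But $p(\{h\})$ leaves spare capacity at every supplier, and moving a little flow from $i$ to $i'$ makes $g\ne0$, a contradiction.

**Sufficiency.** Condition 10′ says that

$$
d_l<t(Q)\le s(I)\qquad\text{for all } l \text{ in the nonempty set } L\setminus Q. \tag{5}
$$

Hence $I\ne\emptyset$. Also $|J|\ge2$, because $H$ and $L$ are nonempty. We first derive three properties.

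- **(a)** The incidence vectors of the admissible sets affinely span $\mathbb R^{J\setminus H}$.
- **(b)** Each $j\in J$ lies outside some admissible set $R$ with $t(R)>0$.
- **(c)** Either $|I|=1$, or some $R\subseteq J$ has $0<t(R)<s(I)$.

By (5), the sets $Q$ and $Q\cup\{l\}$, for $l\in L\setminus Q$, are admissible. They give (c), and (b) for $j\notin Q$. For $j\in Q$, start from $Q\setminus\{j\}$ and add elements of $L\setminus Q$ one at a time while $t>s(I)$. We reach $t\le s(I)$, because condition 7 says that $t(L\setminus\{j\})\le s(I)$. Each addition lowers $t$ by less than $s(I)$, so the final set $R_j$ has $t(R_j)>0$. This proves (b).

For (a), consider an affine function on $\mathbb R^{J\setminus H}$ that vanishes on the admissible sets. Comparing $Q$ with $Q\cup\{l\}$ shows that its coefficients on $L\setminus Q$ are zero. Comparing $Q$ with $R_j$ then does the same on $Q$, and so the constant term is zero. Each remaining market $j$ has $d_j=\lambda$, so $\{j\}$ is admissible and its coefficient is zero too.

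The rest of the proof uses only (a)–(c), conditions 1, 2 and 9, $I\ne\emptyset$ and $|J|\ge2$. For $j\in H$ we have $d(J\setminus\{j\})<s(K)$, so $K\ne\emptyset$. By Proposition 1, the following points lie in $F$.

- For admissible $R$, the point $u^R$ serves exactly $J\setminus R$. Supplier $i$ ships a total of $s_i$ if $i\in K$, and $s_i\,t(R)/s(I)$ if $i\in I$. It splits this total in proportion to the demands.
- For $j\in H$, the point $v^j$ serves exactly $J\setminus\{j\}$. Each of these markets draws on the suppliers of $K$ in proportion to their capacities. Every supplier has spare capacity.
- For $r\notin J$, the point $w^r$ arises from $v^h$ by also serving $r$, in proportion to the spare capacities. By condition 9, every supplier still has spare capacity.

Let $f=\sum\alpha_{ij}x_{ij}+\sum\psi_jz_j+c$ vanish on $F$. Fix $k\in K$ and $i_0\in I$. By subtracting multiples of the demand equations, arrange that $\alpha_{kj}=0$ for all $j$. By then subtracting a multiple of the slack of (2), arrange that $\alpha_{i_0h}=0$. It suffices to show that now $f=0$. Indeed, the demand equations and equality in (2) then define the affine hull of $F$, and $F\ne X$ because $p(\emptyset)\notin F$.

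In the next two steps $\varepsilon>0$ is small, and each move preserves feasibility and (T1) or (T2).

*Step 1.* Move $\varepsilon$ from edge $(k,j)$ to edge $(i,j)$. This is possible at $v^h$ for $i\in K$ and $j\in J\setminus\{h\}$, and at $w^j$ for $i\in V_1$ and $j\notin J$. Hence $\alpha_{ij}=0$ for all these pairs.

*Step 2.* Let $j\in J\setminus\{h\}$ and $i\neq k$, and take $R$ from (b). At $u^R$ every supplier ships a positive amount to both $j$ and $h$. Move $\varepsilon$ from $(k,j)$ to $(i,j)$ and, simultaneously, from $(i,h)$ to $(k,h)$. This gives $\alpha_{ij}=\alpha_{ih}$, so each row of $\alpha$ is constant on $J$. The constant is zero for $i\in K$ by Step 1, and for $i=i_0$ by the normalization. For any other $i\in I$, take $R$ from (c) and move $\varepsilon$ from $(i_0,h)$ to $(i,h)$ at $u^R$, which gives $\alpha_{ih}=0$. Thus $\alpha=0$.

*Step 3.* Comparing $v^h$ with $w^r$ gives $\psi_r=0$ for $r\notin J$. By (a), the equations $f(u^R)=0$ give $c=0$ and $\psi_j=0$ for $j\in J\setminus H$. Finally, $f(v^j)=0$ gives $\psi_j=0$ for $j\in H$. ∎

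Conditions 1–11 imply that $H$ and $L$ are both nonempty. The next result therefore decides every instance that satisfies the original hypotheses, including those in which 10′ fails.

**Proposition 2.** *Under the assumptions of Section 1, suppose that conditions 1, 2 and 9 hold and that $|J|\ge2$.*

1. *If $I\ne\emptyset$, then (2) defines a facet if and only if (a), (b) and (c) hold.*
2. *If $I=\emptyset$, $J\ne H$ and condition 11 holds, then (2) defines a facet if and only if the incidence vectors of the admissible sets linearly span $\mathbb R^{J\setminus H}$.*

The "if" direction of Part 1 has just been proved. The rest is in the Appendix.

**Example 1 (continued).** Let $s_2$ be any positive integer. Conditions 1–11 always hold. If $s_2<5$, every admissible set has exactly two elements, so (a) fails and (2) does not define a facet. If $s_2\ge5$, condition 10′ holds with $Q=\{2\}$. In this family, therefore, (2) defines a facet exactly when 10′ holds.

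**Remark.** We have made explicit two conventions that are implicit in [3]. Both are needed.

First, condition 7 is written there with a maximum over $L$, and it must be read as void when $L=\emptyset$. For $s=(4)$, $d=(3,3)$, $I=\emptyset$ and $J=V_2$, inequality (2) defines the nontrivial facet $z_1+z_2\ge1$, although $d(J\setminus L)>S$.

Second, the proof in [3] places positive flow on arbitrary supplier–market pairs, and both halves of the theorem fail on general bipartite graphs. Adding to $I$ a supplier with no edges changes neither $X$ nor (2). With capacity 1, such a supplier makes the facet just described violate condition 4. With capacity 7, it makes the original instance of Example 1 satisfy 10′.

## Appendix: Proof of Proposition 2

The $z$-parts of $p(\emptyset)$ and the points $p(\{j\})$ affinely span $\mathbb R^{V_2}$. Hence an affine function of $z$ alone that vanishes on $X$ is identically zero.

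*Part 1, "only if".* Neither $p(\emptyset)$ nor $p(J\setminus\{h\})$ is tight. We show that the failure of any of the three properties contradicts (N2).

If (a) fails, some nonzero affine function $\varphi$ of $(z_j)_{j\in J\setminus H}$ vanishes on all admissible sets. By Proposition 1, $\varphi-\varphi(0)\,z(H)$ vanishes on $F$. It also vanishes at $p(J\setminus\{h\})$, but it is not identically zero.

If (b) fails for $j$, take $i\in I$. Then $x_{ij}$ vanishes on $F$ and at $p(\emptyset)$, but not at $p(\{j\})$.

If (c) fails, then $x(I,J)\in\{0,s(I)\}$ on $F$. For distinct $i,i'\in I$, the function (4) vanishes on $F$ and at $p(J\setminus\{h\})$. That point leaves spare capacity at every supplier, and moving a little flow from $i$ to $i'$ makes (4) nonzero.

*Part 2.* Here the slack of (2) depends only on $z$, and its constant term is $-\lambda\ne0$.

Suppose that the admissible sets span, and let $f$ vanish on $F$. Normalize $\alpha_{kj}=0$ as before, and use the slack of (2) to make $c=0$. Step 1 gives $\alpha_{ij}=0$ for all $j\ne h$. Since $J\ne H$, an admissible set $R$ exists. As $d(J\setminus R)=S>d_h$, the point $u^R$ serves $h$ and some other market, with positive shipments from every supplier. The exchange in Step 2 gives $\alpha_{ih}=0$. The points $w^r$, $v^j$ and $u^R$ then give $\psi=0$, as in Step 3. Since $p(\emptyset)\notin F$, inequality (2) defines a facet.

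Conversely, suppose that (2) defines a facet, and let $\psi\in\mathbb R^{J\setminus H}$ be orthogonal to the incidence vectors of all admissible sets. Then $\sum_{j\in J\setminus H}\psi_jz_j$ vanishes on $F$. It is therefore a multiple of the slack of (2) on $X$, and hence for all $z$. Setting $z=0$ shows that the multiple is zero, so $\psi=0$. ∎

## References

[1] K. Aardal and P. Le Bodic. Approximation algorithms for the transportation problem with market choice and related models. arXiv:1410.1409, 2014.

[2] K. Aardal, Y. Pochet and L. A. Wolsey. Capacitated facility location: valid inequalities and facets. *Mathematics of Operations Research* 20:562–582, 1995.

[3] P. Damcı-Kurt, S. S. Dey and S. Küçükyavuz. On the transportation problem with market choice. *Discrete Applied Mathematics* 181:54–77, 2015. Statements and numbering cited here refer to the manuscript version, which we have not compared with the journal text.

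[4] P. Damcı-Kurt, S. S. Dey and S. Küçükyavuz. On a cardinality-constrained transportation problem with market choice. arXiv:1412.8723, 2014.

[5] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

[6] M. W. Padberg, T. J. Van Roy and L. A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research* 33:842–861, 1985.
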